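# Transition Closure of Lossy Observations in Gaussian Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model compresses the state of a system and predicts from the compressed state alone. Recent LeJEPA theory derives linear recovery from a closure condition, assuming a linear predictor and an observation that determines the latent state. We ask which lossy observations are themselves closed, in the sense that the discarded information has no effect on the law of the next observation. We classify them among all measurable maps, for every stable linear Gaussian system with an invertible transition matrix and a nondegenerate stationary law. Each is a linear projection followed by the quotient defined by a Laplacian algebra. In the LeJEPA model with distinct rates, the only possibilities are hiding coordinates and folding by sign changes. With actions, every closed observation is linear up to recoding exactly when the system is controllable. In the LeJEPA model, no finite stack of frames repairs an observation that is not closed. Finally, the classification for distinct rates is stable, with sharp exponent 1/2 at resonant spectra and 1 otherwise.

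## 1 Introduction

Joint-embedding predictive architectures learn a representation in which the future can be predicted from the present. LeJEPA prevents collapse by giving that representation a Gaussian law (Balestriero & LeCun, 2025), and it recovers Gaussian latent variables that evolve at a common rate (Klindt et al., 2026). For unequal rates and limited capacity, Anonymous (2026) adds transition closure: the linear span of the representation must be invariant under the transition operator. Closure and Gaussianity then force the representation to be linear.

That result assumes that the observation determines the latent state. Otherwise there is a blind spot, because part of the latent closure defect cannot be measured from the observation. The same paper reports that a symmetric folding loses information without creating a blind spot (its Appendices D.2 and F.11). This suggests a question. **Which lossy observations have no blind spot?** Applied to a representation, the question asks what closure implies when the linear predictor is replaced by an arbitrary probabilistic one.

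Very few maps qualify. A closed observation must determine the exact length of the state's projection onto the subspace on which it depends. When the rates are distinct, it must determine $|Z_i|$ for every latent variable $Z_i$ that influences it at all.

This paper makes three contributions.

1. We classify the closed observations of stable invertible linear Gaussian systems. We assume neither regularity of the observation nor reversibility of the dynamics.
2. We show that controllability is exactly the condition under which actions remove all nonlinear solutions. In the LeJEPA model, we show that longer contexts add no solutions.
3. For distinct rates, we show that an approximately closed observation is near a closed one, and we determine the optimal exponent for every spectrum.

## 2 Background and Motivation

Closure of an observation is called lumpability for Markov chains (Burke & Rosenblatt, 1958) and, with actions, bisimulation (Givan et al., 2003). Geiger & Kubin (2013) give sufficient conditions for continuous-valued chains. For linear Gaussian systems, Pola et al. (2016) study bisimulation through linear relations, and Barnett & Seth (2023) search over linear coarse-grainings. Levy et al. (2026) study predictive closure for sets of features in JEPAs. We know of no earlier classification of the nonlinear closed observations of a linear Gaussian system.

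The closest mathematical work is geometric. Mendes & Radeschi (2020a; 2023) introduced Laplacian algebras and proved that they correspond to partitions of a sphere into equidistant smooth submanifolds. Their theory starts either from such a partition or from a polynomial algebra that contains the squared norm and is preserved by the Laplacian. Our task is to derive that structure from a measurable map and one discrete transition, which may be anisotropic, nonnormal, or driven by degenerate noise.

We borrow three ideas. Anonymous (2026) turns closure into polynomial structure through the Hermite spectrum. Mendes & Radeschi (2020b) use the Jordan algebra formed by quadratic invariants. Our sharpness example is a Gaussian-preserving deformation of the kind that Wang & Gao (2026) use to test local optimality.

For reversible dynamics whose Hermite eigenvalues are all distinct, the spectral idea alone gives the classification. The difficulty lies in coinciding eigenvalues and in the loss of self-adjointness. We handle both by extracting a convex observable from the probabilities of rare events.

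## 3 Setup

Let $Z\sim\gamma=\mathcal N(0,I_d)$ and
$$Z'=AZ+\xi,\qquad \xi\sim\mathcal N(0,I-AA^\top),\tag{1}$$
with $\xi$ independent of $Z$. We assume that $A$ is invertible, has operator norm at most one, and has spectral radius below one. After whitening, this covers every stable linear Gaussian system with an invertible transition matrix and a nondegenerate stationary law.

The *diagonal model* of Anonymous (2026) is $A=R=\mathrm{diag}(\rho_1,\dots,\rho_d)$ with $0<\rho_i<1$. The transition operator is $Tq(z)=\mathbb E\,q(Az+\xi)$. In the diagonal model, the normalized Hermite modes satisfy $T\psi_\alpha=\lambda_\alpha\psi_\alpha$, where $\lambda_\alpha=\prod_i\rho_i^{\alpha_i}$.

An observation is $X=g(Z)$ for a measurable map $g$ into a standard Borel space. It may be a sensor reading or a learned representation. Two observations are *equivalent* if they generate the same sigma-algebra up to null sets. Let $\Pi=\mathbb E[\,\cdot\mid X]$ project $L^2(\gamma)$ onto $\mathcal H_X=L^2(\sigma(X))$, and define the *leakage*
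$$\varepsilon_X=\|(I-\Pi)T\Pi\|_{\rm op}.\tag{2}$$
We call $X$ *closed* if $\varepsilon_X=0$. Equivalently, the law of $X'=g(Z')$ given $Z$ depends only on $X$.

By Eq. (13) of Anonymous (2026), the latent closure defect of a standardized representation $h$ exceeds its observable defect by $\sum_j\|(I-\Pi)Th_j\|_2^2$. Thus $\varepsilon_X^2$ is the largest blind spot of a scalar representation. The closed observations are exactly those for which the two defects always agree.

## 4 Closed Observations

### 4.1 Classification

For a subspace $V\subseteq\mathbb R^d$, let $z_V$ be the orthogonal projection of $z$. A *Laplacian algebra on $V$* is a unital algebra $\mathcal L$ of polynomials in $z_V$ such that $|z_V|^2\in\mathcal L$ and $\Delta\mathcal L\subseteq\mathcal L$. We call it *$A$-invariant* if $p\circ A\in\mathcal L$ for every $p\in\mathcal L$. This forces $A^\top V\subseteq V$.

**Theorem 1 (Classification of closed observations).** *In model (1), $X$ is closed if and only if $\sigma(X)$ is generated, up to null sets, by an $A$-invariant Laplacian algebra on some subspace. This algebra is unique: it consists of all polynomials that are almost surely functions of $X$.*

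*Proof sketch.* Spectral projections produce observable polynomials. The probability that one of them is very large at the next step is also observable, and its rescaled logarithm has a convex limit. A spectral component of this limit yields an observable quadratic form. The observable quadratic forms determine a subspace $V$ and include $|z_V|^2$. Repeating the argument on $V^\perp$ shows that nothing observable depends on the remaining directions. Appendix B gives the proof.

By the correspondence of Mendes & Radeschi (2020a; 2023), a closed observation records the radius $|z_V|$ and the member of an equidistant partition of the sphere that contains $z_V/|z_V|$. Orbits of a compact group form such a partition. When $A=\rho I$, every Laplacian algebra occurs, including those of the inhomogeneous isoparametric families of Ferus et al. (1981). Closure therefore need not come from a symmetry group.

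Theorem 1 also shows that no nonconstant discrete code is closed. Invertibility is needed here, since any function of an independent white-noise coordinate is closed.

**Corollary 1 (Hiding and folding).** *In the diagonal model with distinct rates, $X$ is closed if and only if it is equivalent to the orbit $G\cdot(Z_i)_{i\in\Omega}$ for a subset $\Omega\subseteq\{1,\dots,d\}$ and a subgroup $G\le\{\pm1\}^\Omega$. Different pairs $(\Omega,G)$ give inequivalent observations.*

For example, $(Z_1^2,Z_1Z_2,Z_2^2)$ is closed. Counting subgroups gives 3, 10, 38 and 170 closed observations for $d=1,2,3,4$, including the constant and the full observation. These lists do not depend on the rates, even when some Hermite eigenvalues coincide.

### 4.2 Actions and Linear Recovery

Let $\mathcal U\subseteq\mathbb R^d$ be a set of actions containing $0$, and let $Z'=AZ+u+\xi$ under action $u$. We call $X$ *closed under actions* if, for each $u\in\mathcal U$, the law of $X'$ given $Z$ depends only on $X$. The system is *controllable* if the vectors $A^ku$, with $k\ge0$ and $u\in\mathcal U$, span $\mathbb R^d$.

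**Theorem 2 (Linear recovery from actions).** *If the system is controllable, the observations closed under actions are, up to equivalence, exactly the projections $Z_V$ with $A^\top V\subseteq V$. Otherwise, some observation closed under actions is not equivalent to any linear one.*

*Proof sketch.* Shifting the observable $|z_V|^2$ by an action exposes a linear function. Invariance under $A$ spreads this to all of $V$. Directions that the actions never reach can still be folded. See Appendix B.4.

In the diagonal model with distinct rates, one nonzero action that moves every coordinate suffices. The theorem needs no constraint on the law of the representation or on the form of its predictor. It identifies the retained information and leaves the coordinates that express it free.

## 5 Longer Contexts and Approximate Closure

### 5.1 Finite Contexts

A common response to partial observation is to stack frames. Let $(Z_t)$ be the stationary chain, and put $X_t=g(Z_t)$.

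**Theorem 3 (Memory is one step or infinite).** *In the diagonal model, with ties allowed, the following are equivalent.*

*(i) $X$ is closed.*

*(ii) $(X_t)$ is a Markov chain.*

*(iii) For some $k\ge1$, $X_0$ and $X_{k+1}$ are conditionally independent given $X_1,\dots,X_k$.*

*Proof sketch.* Given a constant context $X_1=\dots=X_k=x$, the first and last latent states are linked by a positive definite operator. Conditional independence becomes equality in Cauchy–Schwarz, so every prediction is constant on the fiber of $x$. A continuity argument justifies conditioning on this possibly null event. See Appendix C.

The theorem does not extend to all of model (1). A scalar Gaussian autoregression of order two observes one coordinate of a two-dimensional system and has memory exactly two.

### 5.2 Stability and Resonance

Call the spectrum *resonant* if $\rho_i=\lambda_\alpha$ for some $i$ and some $\alpha$ with $|\alpha|\ge2$.

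**Theorem 4 (Sharp stability).** *Fix a diagonal model with $d\ge2$ and distinct rates. Put $\tau=1/2$ if its spectrum is resonant, and $\tau=1$ otherwise.*

*(a) Every observation $X$ admits a closed observation $X^\circ$ such that, for every polynomial $p$,*
$$\big\|\mathbb E[p(Z)\mid X]-\mathbb E[p(Z)\mid X^\circ]\big\|_2\le C(R,p)\,\varepsilon_X^{\tau}.$$

*(b) The exponent $\tau$ cannot be increased, even for linear $p$ and scalar $X\sim\mathcal N(0,1)$.*

*Proof sketch.* A sum-of-squares identity shows that each $Z_i^2$ is either determined by $X$ or unpredictable from it, up to $O(\sqrt{\varepsilon_X})$. The determined squares control all other Hermite modes. Linearization improves the error to $O(\varepsilon_X)$ in the absence of resonance. At a resonance, turning $Z_i$ toward the resonant mode by an amount $t$ creates leakage $O(t^2)$. See Appendix D.

In particular, the best nonlinear probe explains a fraction of each latent variable's variance that is within $O(\varepsilon_X^{2\tau})$ of zero or one. No predictability floor is required, because $X^\circ$ may be constant.

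The main experimental spectrum $(0.98,0.20,0.10,0.05)$ of Anonymous (2026) is nonresonant. That paper's selection boundary $\rho_2=\rho_1^2$ is resonant.

## 6 Conclusion

Invariant Laplacian algebras describe all closed observations of a stable invertible Gaussian world. Distinct rates leave only hiding and sign folding, and controllability leaves only linear projections. In the diagonal model, finite memory adds no further solutions, and for distinct rates resonance determines the stability exponent. These are population results. The stability constants depend on the spectrum and the dimension, and we have not determined the exponent for tied rates or nonreversible dynamics.

## A Mathematical Foundations

### A.1 Hermite Calculus

We use standard facts about Gaussian space (Janson, 1997). Let $J_n$ project onto the Hermite modes of degree $n$. The operator $N_V=z_V\cdot\nabla-\Delta_V$ counts Hermite degree in the directions of $V$. For one coordinate we write $N_i$, so $N_i\psi_\alpha=\alpha_i\psi_\alpha$.

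Put $Sq(\theta)=\mathbb E\,q(\theta+Z)$. Then $S\psi_\alpha=\theta^\alpha/\sqrt{\alpha!}$, and $\sum_nSJ_nq$ is the Taylor series of $Sq$. On polynomials, $S=e^{\Delta/2}$. Equation (1) gives
$$S(Tq)=(Sq)\circ A.\tag{3}$$
Hence $T$ commutes with each $J_n$. It acts on degree $n$, identified with symmetric tensors, as $(A^\top)^{\otimes n}$. In particular, $T$ is injective.

For polynomials, the product formula and the Wick product are
$$S(pq)=\sum_\beta\frac{\partial^\beta Sp\;\partial^\beta Sq}{\beta!},\qquad p\diamond q:=S^{-1}(Sp\cdot Sq)=\sum_\beta\frac{(-1)^{|\beta|}}{\beta!}\,\partial^\beta p\;\partial^\beta q.\tag{4}$$

### A.2 Observable Polynomials

Let $\mathcal P$ be the algebra of polynomials in $\mathcal H_X$.

**Lemma A.1.** *If $X$ is closed, then $T\mathcal P=\mathcal P$ and $\mathcal P\diamond\mathcal P\subseteq\mathcal P$.*

*Proof.* The operator $T$ maps the finite-dimensional space $\mathcal P\cap\{\deg\le n\}$ injectively into itself, hence onto itself.

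Let $S_k$ be convolution with $\mathcal N(0,I-A^k(A^k)^\top)$, so that $T^kp=(S_kp)\circ A^k$. Then $S_k\mathcal P=\mathcal P\circ A^{-k}$ is an algebra. Thus $S_k^{-1}(S_kp\cdot S_kq)\in\mathcal P$ for $p,q\in\mathcal P$. These polynomials have bounded degree and converge to $p\diamond q$ as $k\to\infty$. ∎

Write $\mathbb R^d=\bigoplus_sU_s$, where $U_s$ is the real spectral subspace of $A$ for the eigenvalues of modulus $s$. Let $\pi_s$ be the associated projections, which are polynomials in $A$. Closure for $A$ implies closure for its powers, and a sufficiently high power satisfies
$$\sum_s\|A\pi_s\|<1.\tag{5}$$
Under (5), $\|A\|<1$ and $T$ is compact. For $r>0$, let $E_r$ be the Riesz projection of $T$ for its eigenvalues of modulus $r$. On degree $n$,
$$E_r=\sum_{s_1\cdots s_n=r}\pi_{s_1}^\top\otimes\dots\otimes\pi_{s_n}^\top.\tag{6}$$

**Lemma A.2.** *If $X$ is closed and (5) holds, then $E_r\mathcal H_X\subseteq\mathcal P$ and $T\mathcal H_X\subseteq\overline{\mathcal P}$.*

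*Proof.* By (6), $E_rJ_n=0$ for large $n$, so the range of $E_r$ consists of polynomials. Take $f\in\mathcal H_X$ and $y\perp\mathcal H_X$. The analytic function $\langle(\zeta-T)^{-1}f,y\rangle$ vanishes for large $|\zeta|$. The resolvent set of a compact operator is connected, so the function vanishes throughout it. Contour integration gives $E_rf\in\mathcal H_X$.

By (6), $\sum_r\|E_rTJ_n\|\le(\sum_s\|A\pi_s\|)^n$. This is summable in $n$, so $Tf=\sum_rE_rTf$ converges in $L^2$. ∎

## B Exact Classification

### B.1 An Observable Quadratic Form

**Lemma B.1.** *Assume (5). If $X$ is closed and $\mathcal P$ contains a nonconstant polynomial, then $\mathcal P$ contains a nonzero quadratic form.*

*Proof.* **A convex observable.** Let $p\in\mathcal P$ have degree $n\ge1$. Put $Q=I-AA^\top\succ0$ and
$$F_t=\{y:|p(Q^{1/2}y)|>t^n\},\qquad \Lambda_t(\theta)=\log\mathbb E[e^{\theta\cdot Z}\mid Z\in F_t].$$
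For large $t$, the set $F_t$ lies outside a ball of radius $ct$, for some $c>0$. It also contains a unit ball at distance $O(t)$, along any direction where the leading form of $p\circ Q^{1/2}$ is nonzero. Hence $\gamma(F_t)\ge e^{-Ct^2}$.

Each $\Lambda_t$ is convex and vanishes at zero. For large $t$, therefore,
$$-\Lambda_t(-\theta)\le\Lambda_t(\theta)\le t^{-1}\Lambda_t(t\theta)\le t\,(|\theta|^2/2+C).$$
Along a sequence $t\to\infty$, the functions $\Lambda_t/t$ converge locally uniformly to a convex function $\kappa$ with $\kappa(0)=0$ and at most quadratic growth. Since $\sum_{i,\pm}e^{\Lambda_t(\pm e_i)}\ge e^{ct/\sqrt d}$, this limit takes a positive value.

Set $\theta=Q^{-1/2}Az$. The Gaussian shift formula gives
$$T\mathbf 1_{\{|p|>t^n\}}(z)=\gamma(F_t)\exp\big(\Lambda_t(\theta)-|\theta|^2/2\big).$$
The left side is observable by closure. Divide by $\gamma(F_t)$, take logarithms, divide by $t$, and pass to the limit. This shows that $\kappa(Q^{-1/2}Az)$ is observable. Its positive part $f\in\mathcal H_X$ is convex, nonnegative and nonconstant.

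**A spectral component of degree two.** Let $M=\nabla^2Sf(0)\succeq0$. The number $v^\top Mv$ is the integral of the Gaussian density against the nonnegative measure $\partial_v^2f$. If it vanishes, $f$ is affine on every line parallel to $v$, and so constant on each such line because $f\ge0$. Thus $Sf$ is invariant under translation by $\ker M$, and $M\neq0$.

Let $s$ be the largest modulus with $U_s\not\subseteq\ker M$. Then $Sf$ depends only on the components $\pi_{s'}\theta$ with $s'\le s$. By (6), $E_{s^2}$ annihilates every term of degree at least three. In degree two it keeps only the block $M_s=\pi_s^\top M\pi_s$, which is nonzero. Lemma A.2 gives
$$q:=E_{s^2}f=\tfrac12z^\top M_sz+a\cdot z+\text{const}\in\mathcal P.$$

**Removing the linear term.** By Lemma A.1 and (4), $\mathcal P$ contains
$$q^2-q\diamond q=|\nabla q|^2+\text{const}=z^\top M_s^2z+2a^\top M_sz+\text{const}.$$
This polynomial depends only on $\pi_sz$. Its linear part therefore has spectral modulus $s$, and its centered quadratic part has modulus $s^2$. Applying $E_{s^2}$ shows that the nonzero form $z^\top M_s^2z$ lies in $\mathcal P$. ∎

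### B.2 Proof of Theorem 1

Let $X$ be closed. In Steps 1–4 we replace $A$ by a power satisfying (5).

**Step 1: the subspace.** Let $\mathcal Q$ be the space of symmetric matrices $M$ with $z^\top Mz\in\mathcal P$. The operation $q\mapsto q^2-q\diamond q$ shows that $M\in\mathcal Q$ implies $M^2\in\mathcal Q$. By polarization, $\mathcal Q$ contains every polynomial in $M$ without constant term.

Let $V$ be the sum of the ranges of the elements of $\mathcal Q$. For a basis $M_j$ of $\mathcal Q$, the orthogonal projector $P_V$ is a polynomial without constant term in $\sum_jM_j^2$. Hence $q_V:=|z_V|^2\in\mathcal P$. Applying $T$ gives $A^\top P_VA\in\mathcal Q$, so $A^\top V\subseteq V$.

**Step 2: the Laplacian.** By (4), the operator
$$Lp:=q_Vp-q_V\diamond p=2z_V\cdot\nabla p-\Delta_Vp$$
preserves $\mathcal P$. Moreover,
$$L(q_Vp)-q_VLp=(4q_V-2\dim V)\,p-4z_V\cdot\nabla p.$$
Thus $z_V\cdot\nabla$, $\Delta_V$ and $N_V$ all preserve $\mathcal P$.

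**Step 3: no dependence on $W=V^\perp$.** On polynomials of bounded degree, $\Pi_W=\mathbb E[\,\cdot\mid Z_W]$ is a polynomial in $N_V$. It therefore preserves $\mathcal P$ and $\overline{\mathcal P}$.

Since $AW\subseteq W$, the Gaussian pair $(Z_W,Z'_W)$ follows model (1) with matrix $A|_W$. This matrix is invertible and satisfies (5). Its transition operator is $\Pi_WT$, restricted to functions of $z_W$. By Lemma A.2, $\Pi_WT\mathcal H_X\subseteq\overline{\mathcal P}\subseteq\mathcal H_X$. The intersection of the completed sigma-algebras $\sigma(X)$ and $\sigma(Z_W)$ is therefore closed for the model on $W$.

By the definition of $V$, no nonzero quadratic form in $z_W$ is observable. Lemma B.1, applied on $W$, shows that every observable polynomial in $z_W$ is constant. For $p\in\mathcal P$, write $p=\sum_\alpha c_\alpha(z_W)\psi_\alpha(z_V)$. Then $\sum_\alpha c_\alpha^2=\Pi_W(p^2)$ is constant. Each $c_\alpha$ is a bounded polynomial, hence constant. Thus $\mathcal P$ is a Laplacian algebra on $V$.

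**Step 4: density.** On $\mathcal P$, the operator $N_V$ now counts total Hermite degree. Hence $J_n\overline{\mathcal P}=J_n\mathcal P\subseteq\mathcal P$. For $f\in\mathcal H_X$, Lemmas A.1 and A.2 give $TJ_nf=J_nTf\in\mathcal P=T\mathcal P$. Injectivity yields $J_nf\in\mathcal P$, so $\mathcal H_X=\overline{\mathcal P}$.

Now return to the original $A$. Since $\Delta\mathcal P\subseteq\mathcal P$, we have $S\mathcal P=\mathcal P$. Equation (3) then shows that $\mathcal P$ is $A$-invariant.

**Converse and uniqueness.** Let $\mathcal L$ be an $A$-invariant Laplacian algebra on $V$. Then $S\mathcal L=\mathcal L$, so (3) gives $T\overline{\mathcal L}\subseteq\overline{\mathcal L}$.

For $p\in\mathcal L$ and $y\perp\mathcal L$, the function $t\mapsto\langle e^{-tq_V}p,y\rangle$ is analytic on $\operatorname{Re}t>-1/4$. All its derivatives vanish at zero. Hence $e^{-tq_V}p\in\overline{\mathcal L}$ for $t>0$. Together with the constants, these functions span an algebra of bounded functions that generates $\sigma(\mathcal L)$. The monotone class theorem gives $\overline{\mathcal L}=L^2(\sigma(\mathcal L))$, which proves closure.

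Finally, $4z_V\cdot\nabla p=\Delta(q_Vp)-q_V\Delta p-2(\dim V)p$. Thus $N_V$, and hence every $J_n$, preserves $\mathcal L$. Every polynomial in $\overline{\mathcal L}$ therefore lies in $\mathcal L$. ∎

### B.3 Proof of Corollary 1

Let $X$ be closed. Since the rates are distinct, the invariant subspace $V$ is spanned by a set $\Omega$ of coordinates. Invariance puts $\sum_{i\in\Omega}\rho_i^{2k}z_i^2$ in $\mathcal P$ for every $k\ge0$. Inverting a Vandermonde matrix gives $z_i^2\in\mathcal P$ for $i\in\Omega$.

The identity $4z_i\partial_ip=\Delta(z_i^2p)-z_i^2\Delta p-2p$ shows that each $z_i\partial_i$ preserves $\mathcal P$. Hence $\mathcal P$ is spanned by monomials. Multiplication by $z_i^2$ raises an exponent by two, and the monomials of $\Delta z^\alpha$ lower one by two. Membership of $z^\alpha$ therefore depends only on the parity of $\alpha$.

The admitted parities form a subgroup of $\mathbb Z_2^\Omega$, and $\mathcal P$ is the invariant algebra of its annihilator $G$. Conversely, each such invariant algebra is an $R$-invariant Laplacian algebra. It separates the orbits of $G$ and determines $(\Omega,G)$. ∎

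### B.4 Proof of Theorem 2

Let $X$ be closed under actions. Theorem 1 applies with $u=0$. Put $K=\{v\in\mathbb R^d:\partial_v\mathcal P\subseteq\mathcal P\}$.

Fix $u\in\mathcal U$. Closure under $u$ gives $T[q_V(\cdot+u)]\in\mathcal P$. By Lemma A.1 and injectivity, $q_V(\cdot+u)\in\mathcal P$, so $\ell(z)=u\cdot z_V$ lies in $\mathcal P$. Since $2\partial_up=\Delta(\ell p)-\ell\Delta p$ for $p\in\mathcal P$, we obtain $u\in K$.

The identities $(\partial_{Av}p)\circ A=\partial_v(p\circ A)$ and $\mathcal P\circ A=\mathcal P$ give $AK\subseteq K$. Controllability yields $K=\mathbb R^d$. Differentiating $q_V$ now puts every linear function of $z_V$ in $\mathcal P$, so $X$ is equivalent to $Z_V$.

Conversely, if $A^\top V\subseteq V$, then $Z'_V=P_VAZ_V+u_V+\xi_V$. Hence $Z_V$ is closed under actions.

If the system is not controllable, let $V\ne0$ be the orthogonal complement of the span of the $A^ku$. Then $A^\top V\subseteq V$ and $u_V=0$ for all actions. By symmetry of $\xi$, the observation $Z_VZ_V^\top$ is closed under actions. It is even and nonconstant, so it is not equivalent to a linear observation. ∎

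## C Finite Contexts

We prove Theorem 3. The implications (i)⇒(ii)⇒(iii) are immediate.

Assume (iii). Take a bounded $q\in\mathcal H_X$, and put $u=Tq$, which is bounded and continuous. Given $Z_1,\dots,Z_k$, the variables $q(Z_0)$ and $q(Z_{k+1})$ are independent. By reversibility, their conditional means are $u(Z_1)$ and $u(Z_k)$. Hence
$$\mathrm{Cov}\big(u(Z_1),u(Z_k)\mid X_1,\dots,X_k\big)=0\quad\text{a.s.}\tag{7}$$
We must show that $u\in\mathcal H_X$. For $k=1$ this is (7), so let $k\ge2$.

By Mehler's formula, the transition density relative to $\gamma$ is a constant multiple of $b(z)b(z')\omega(z-z')$, where
$$b(z)=\exp\sum_i\frac{\rho_iz_i^2}{2(1+\rho_i)},\qquad\omega(y)=\exp\Big(-\sum_i\frac{\rho_iy_i^2}{2(1-\rho_i^2)}\Big).$$
Let $\nu$ be the law of $X$, and let $\mu_x$ be the law of $Z$ given $X=x$. Since $\rho_i/(1+\rho_i)<1/2$, we have $b^2\in L^1(\gamma)$. Thus $m_x=b^2\mu_x$ is a finite measure for almost every $x$.

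For finite measures $m_1,\dots,m_k$ and $f,f'\in\{1,u\}$, define
$$F(f,f')=\int\frac{f(z_1)}{b(z_1)}\frac{f'(z_k)}{b(z_k)}\prod_{j<k}\omega(z_j-z_{j+1})\prod_{j\le k}m_j(dz_j).$$
The transition density is positive, so the law of $(X_1,\dots,X_k)$ is equivalent to $\nu^{\otimes k}$. Equation (7) therefore says that
$$F(u,u)F(1,1)=F(u,1)F(1,u)\tag{8}$$
at $(m_{x_1},\dots,m_{x_k})$, for $\nu^{\otimes k}$-almost every context.

The integrands are bounded and continuous. Both sides of (8) are thus continuous in the weak topology on finite measures, which is Polish. Let $\Sigma$ be the support of the law of $m_X$. By continuity, (8) holds on all of $\Sigma^k$. In particular, it holds at $(m_x,\dots,m_x)$ for almost every $x$.

At such a point, $F(f,f')=\langle f/b,\,B_x^{k-1}(f'/b)\rangle_{L^2(m_x)}$, where $B_x$ is the integral operator with kernel $\omega(z-z')$. This operator is bounded and self-adjoint. It is positive and injective because the Fourier transform of $\omega$ is strictly positive. Hence $F$ is an inner product, and (8) is equality in Cauchy–Schwarz. It follows that $u$ is $\mu_x$-almost surely constant, so $u\in\mathcal H_X$. Bounded functions are dense in $\mathcal H_X$, which gives (i). ∎

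## D Stable Classification

### D.1 Preliminary Estimates

Write $\varepsilon=\varepsilon_X$, $w_i=-\log\rho_i$ and $\chi_i=(z_i^2-1)/\sqrt2$. The *level* of $\psi_\alpha$ is $w\cdot\alpha$. Let $P_a$ project onto the finite-dimensional space of level $a$.

Errors are measured in $L^2$. Implied constants depend on $R$ and on the levels involved, and never on $X$. We may assume that $\varepsilon$ is below a threshold with the same dependence, since the bound is otherwise trivial. Errors in triple products are controlled by Hölder's inequality with exponents $(2,4,4)$, using that $\Pi$ contracts $L^4$.

We use three facts. First, $T$ is self-adjoint, so $\|T\Pi-\Pi T\|=\varepsilon$. Integrating the resolvent around the isolated eigenvalue $e^{-a}$ gives
$$\|P_a\Pi-\Pi P_a\|=O(\varepsilon).\tag{9}$$

Second, the Hermite recurrence shows that multiplication by $z_i$ shifts levels by $\pm w_i$. Multiplication by $\chi_i$ shifts them by $0$ or $\pm2w_i$, and
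$$P_a(\chi_if)=\sqrt2\,N_if\qquad\text{for $f$ of level $a$}.\tag{10}$$

Third, for a unit vector $f$ and any real $c$,
$$\|\Pi f-cf\|\ge\|\Pi f\|\,\|f-\Pi f\|.\tag{11}$$
This follows by minimizing over $c$. If the left side is $O(\delta)$, then either $\Pi f=O(\delta)$ or $\Pi f=f+O(\delta)$.

### D.2 Proof of Theorem 4(a)

**Step 1: each square is kept or lost.** Let $f$ be $z_i$ or $\chi_i$, let $a$ be its level, and put $q=P_a\Pi f$. By (9), $\Pi f=q+O(\varepsilon)$. For a unit vector $y$ of level $a'$, the identity $\langle(\Pi f)^2,y\rangle=\langle f\,\Pi f,\Pi y\rangle$ gives
$$\langle q^2,y\rangle=\langle fq,P_{a'}\Pi y\rangle+O(\varepsilon).$$
The product $fq$ has levels in $\{0,2w_i\}$ if $f=z_i$, and in $\{0,2w_i,4w_i\}$ if $f=\chi_i$. At every other level, $P_{a'}(q^2)=O(\varepsilon)$.

On the other hand, (4) gives the pointwise inequality
$$SP_{2a-2w_j}(q^2)=\sum_{w\cdot\beta=w_j}\frac{(\partial^\beta Sq)^2}{\beta!}\ \ge\ (\partial_jSq)^2.$$
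Unless $2a-2w_j$ is one of the listed levels, every Hermite coefficient of $q$ that involves $z_j$ is therefore $O(\sqrt\varepsilon)$.

For $f=z_i$, the only exception is $j=i$. Thus $\Pi z_i$ is a multiple of $z_i$ up to $O(\sqrt\varepsilon)$.

For $f=\chi_i$, the exceptions are $j=i$ and $w_j=2w_i$. They leave only the modes $\chi_i$ and $z_j$. The coefficient of $z_j$ is $\langle\chi_i,\Pi z_j\rangle=O(\sqrt\varepsilon)$, by the previous case. Thus $\Pi\chi_i$ is a multiple of $\chi_i$ up to $O(\sqrt\varepsilon)$.

Put $\Omega=\{i:\|\Pi\chi_i\|^2>1/2\}$. By (11),
$$\delta:=\varepsilon+\sum_{i\in\Omega}\|\chi_i-\Pi\chi_i\|=O(\sqrt\varepsilon),\qquad \Pi\chi_i=O(\sqrt\varepsilon)\quad(i\notin\Omega).\tag{12}$$

**Step 2: all modes are controlled to order $\delta$.** Let $\psi_\alpha$ and $\psi_\beta$ have the same level $a$, and let $i\in\Omega$. The function $\psi_\alpha\Pi\psi_\beta-\psi_\beta\Pi\psi_\alpha$ is orthogonal to $\mathcal H_X$, so its inner product with $\chi_i$ is $O(\delta)$. By (9) and (10), this gives
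$$(\alpha_i-\beta_i)\langle\Pi\psi_\alpha,\psi_\beta\rangle=O(\delta).$$
If $\alpha$ is supported in $\Omega$, every other $\beta$ of the same level differs from it at some index in $\Omega$. Equations (9) and (11) then yield
$$\Pi\psi_\alpha=t_\alpha\psi_\alpha+O(\delta),\qquad t_\alpha:=\mathbf 1\{\|\Pi\psi_\alpha\|^2>1/2\}.\tag{13}$$

Let $\mathcal F$ be the span of the modes of level $a$ that are not supported in $\Omega$. By (9), (13) and self-adjointness, $\Pi$ preserves $\mathcal F$ up to $O(\delta)$. Let $f$ be a unit eigenvector of the compression of $\Pi$ to $\mathcal F$. By (11), either $\Pi f=O(\delta)$ or $\Pi f=f+O(\delta)$. In the second case, (10) and (12) give
$$\sqrt2\le\sum_{i\notin\Omega}\langle f^2,\chi_i\rangle=\sum_{i\notin\Omega}\langle(\Pi f)^2,\Pi\chi_i\rangle+O(\delta)=O(\sqrt\varepsilon).$$
This is impossible for small $\varepsilon$. Hence $\Pi=O(\delta)$ on $\mathcal F$.

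It remains to identify the $t_\alpha$. Let $\alpha,\beta,\beta'$ be supported in $\Omega$, with $t_\alpha=t_\beta=1$. Then
$$\langle\psi_\alpha\psi_\beta,\psi_{\beta'}\rangle=\langle\Pi\psi_\alpha\,\Pi\psi_\beta,\Pi\psi_{\beta'}\rangle+O(\delta).$$
If the left side is nonzero and $\varepsilon$ is small, this forces $t_{\beta'}=1$. Taking $\beta=2e_i$ shows that $t_\alpha=t_{\alpha+2e_i}$ for $i\in\Omega$. Taking $\alpha,\beta\in\{0,1\}^\Omega$ and $\beta'=\alpha+\beta\bmod2$ shows that $\{\alpha\in\{0,1\}^\Omega:t_\alpha=1\}$ is a subgroup of $\mathbb Z_2^\Omega$.

The subgroup property needs only a threshold on $\varepsilon$ that depends on $R$. Below that threshold, let $X^\circ$ be the corresponding closed observation from Corollary 1. Above it, take $X^\circ$ constant. This choice does not depend on $p$. Its projector $\Pi^\circ$ satisfies
$$(\Pi-\Pi^\circ)\psi_\alpha=O(\delta)\qquad\text{for every }\alpha.\tag{14}$$
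Together with (12), this proves the bound with exponent $1/2$.

**Step 3: nonresonant spectra.** We show that $\delta=O(\varepsilon)$. Fix $i\in\Omega$, let $a=2w_i$, and write
$$r=P_a(\Pi\chi_i-\chi_i)=\sum_\alpha r_\alpha\psi_\alpha.$$
Then $r=O(\delta)$ and $\Pi\chi_i=\chi_i+r+O(\varepsilon)$. For a mode $\psi_\alpha$ of level $a$, put $y=(I-\Pi)\psi_\alpha$. Note that $\langle\chi_i,y\rangle=\langle\chi_i-\Pi\chi_i,y\rangle=-r_\alpha$.

If $\Pi^\circ\psi_\alpha=\psi_\alpha$, then $y=O(\delta)$ by (14). Hence $r_\alpha=O(\delta^2)=O(\varepsilon)$.

Otherwise $y=\psi_\alpha+O(\delta)$, and $y=P_ay+O(\varepsilon)$ by (9). Equation (10) gives $P_a[(\chi_i+r)^2]=2\sqrt2(\chi_i+N_ir)+O(\delta^2)$. Since $y\perp\mathcal H_X$,
$$0=\langle(\Pi\chi_i)^2,y\rangle=2\sqrt2\,(\alpha_i-1)\,r_\alpha+O(\varepsilon).$$
If $\alpha_i=1$, then $\alpha-e_i$ has level $w_i$ and does not involve $i$. The rates are distinct, so its degree is at least two, which is a resonance. In the absence of resonance, every $r_\alpha$ is therefore $O(\varepsilon)$. Thus $\delta=O(\varepsilon)$, and (14) completes the proof. ∎

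### D.3 Proof of Theorem 4(b)

Suppose $\rho_i=\lambda_\alpha$ with $|\alpha|\ge2$. Then $\alpha_i=0$. Choose $j$ with $\alpha_j\ge1$, put $\mathrm{He}_\alpha=\sqrt{\alpha!}\,\psi_\alpha$, and consider the vector field
$$D=\mathrm{He}_\alpha\,\partial_i-z_i\,\mathrm{He}_{\alpha-e_j}\,\partial_j.$$
Since $(z_j-\partial_j)\mathrm{He}_{\alpha-e_j}=\mathrm{He}_\alpha$, its Gaussian divergence vanishes. It also conserves $\mathrm{He}_{\alpha-e_j}(z)e^{-|z|^2/2}$, whose nonzero level sets are compact. Its flow $\Phi_t$ therefore exists for all time almost everywhere and preserves $\gamma$. The unitary operators $\mathsf U_tq=q\circ\Phi_t$ satisfy $\frac{d}{dt}\mathsf U_tp=\mathsf U_tDp$ in $L^2$ for polynomials $p$.

Let $X^{(t)}=\mathsf U_tz_i\sim\mathcal N(0,1)$, and let $\Pi_i=\mathbb E[\,\cdot\mid Z_i]$. The projector of $X^{(t)}$ is $\mathsf U_t\Pi_i\mathsf U_t^*$. Its leakage is the norm of $(I-\Pi_i)T_t\Pi_i$, where
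$$T_t=\mathsf U_t^*T\mathsf U_t=\sum_\beta\lambda_\beta\,(\mathsf U_{-t}\psi_\beta)\otimes(\mathsf U_{-t}\psi_\beta).$$
The norms $\|D\psi_\beta\|$ and $\|D^2\psi_\beta\|$ grow polynomially in $|\beta|$, while $\lambda_\beta$ decays exponentially. Hence $T_t$ is twice continuously differentiable in operator norm. Its derivative at zero acts on polynomials as $TD-DT$.

For a polynomial $f$ in $z_i$, resonance gives
$$TDf=\lambda_\alpha\mathrm{He}_\alpha\,T(f')=\mathrm{He}_\alpha\,(Tf)'=DTf.$$
Thus $(I-\Pi_i)T_t\Pi_i$ and its first derivative vanish at zero, and $\varepsilon_{X^{(t)}}=O(t^2)$.

Since $\Pi_i\mathrm{He}_\alpha=0$, we also have
$$\mathbb E[Z_i\mid X^{(t)}]=\mathsf U_t\Pi_i\big(z_i-t\,\mathrm{He}_\alpha+O(t^2)\big)=z_i+t\,\mathrm{He}_\alpha+O(t^2).$$
By Corollary 1, $\mathbb E[Z_i\mid X^\circ]$ is $0$ or $Z_i$ for every closed $X^\circ$. For small $t$, the error for $p=z_i$ is therefore at least $c|t|$ with $c>0$. This excludes every exponent above $1/2$.

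For an arbitrary spectrum of distinct rates, take the rotation $X^{(t)}=Z_1\cos t+Z_2\sin t$. The same differentiability argument gives leakage $O(|t|)$. The error for $p=z_1$ is at least $|\sin t|$ for small $t$. This excludes every exponent above one. ∎
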